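# Near-Optimal Learning of Linear Graph Neural Networks via Adaptive Row Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a linear Graph Convolutional Network (GCN) for regression amounts to minimizing $\|\mathbf y-AX\mathbf w\|^2$, where $A\in\mathbb R^{n\times n}$ is a bounded adjacency matrix and $X\in\mathbb R^{n\times d}$ holds the node features. Shin, Shomorony and Zhao (NeurIPS 2023) proposed a method that observes $O(nd\varepsilon^{-2}\log n)$ entries of $A$. Assuming that every entry of $AX$ is $\Omega(n)$, their main theorem bounds the residual on the sampled rows.

We determine, up to logarithmic factors, how many entries are needed for a $(1+\varepsilon)$-approximation of the loss on the whole graph. The answer is
$$\tilde\Theta\big(\min\{n^2,\ (nd+\kappa\sqrt d)/\varepsilon\}\big),\qquad \kappa=n^2\max_{\mathbf w\ne0}\frac{\|X\mathbf w\|^2}{\|AX\mathbf w\|^2}.$$
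Our algorithm is correct for every bounded $A$ and does not need to know $\kappa$. When $\kappa\le n\sqrt d/\log^2n$, it succeeds with high probability using $O(nd\varepsilon^{-1}\log n)$ entries and $O(nd^2\varepsilon^{-1}\log n)$ time, a saving of $1/\varepsilon$ in both. On dense random graphs it uses $\tilde O(nd/\varepsilon)$ entries for any fixed features. The lower bound holds for adaptive algorithms, even under the earlier assumption. In particular, that assumption alone does not permit subquadratic training.

## 1 Introduction

Graph Neural Networks make predictions at a node by aggregating the features of its neighbors. In a GCN [2], the first aggregation is the product of the adjacency matrix $A$ with the feature matrix $X$. On a dense graph, the usual computation of this product inspects $n^2$ edge weights and takes $O(n^2d)$ time. When each edge weight must be measured or requested separately, the number of inspected entries is itself the main cost. How small can this number be if the trained model must be nearly optimal?

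We study the question in the model of Shin, Shomorony and Zhao [1]. The learner knows $X\in\mathbb R^{n\times d}$ and labels $\mathbf y\in\mathbb R^n$, and may query entries of $A$. These entries have a known bound, which we normalize to $|a_{ij}|\le1$. The goal is to minimize
$$\mathcal L_\gamma(\mathbf w):=\|\mathbf y-AX\mathbf w\|^2+\gamma\|X\mathbf w\|^2 \tag{1}$$
within a factor $1+\varepsilon$. The problem of [1] is the case $\gamma=0$, and we allow any $\gamma\ge0$.

The method of [1] estimates $AX$ from $O(\varepsilon^{-2}\log n)$ columns of $A$. It then reads $O(d\varepsilon^{-2}\log n)$ rows, chosen by the leverage scores of the estimate. The main result [1, Theorem 2] assumes that all entries of $AX$ are $\Omega(n)$, and states that the residual *on the sampled rows* is at most $(1+\varepsilon)\min\mathcal L_0$. We know of no later improvement, and of no lower bound for this problem.

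We show that the complexity is governed by how strongly message passing can shrink a feature direction. Define
$$\sigma(A,X):=\min_{\mathbf w\neq0}\frac{\|AX\mathbf w\|}{\|X\mathbf w\|},\qquad \kappa:=\frac{n^2}{\sigma(A,X)^2+\gamma}\in(0,\infty]. \tag{2}$$
Our results are as follows.

1. For every bounded $A$, $\tilde O((nd+\kappa\sqrt d)/\varepsilon)$ queries suffice for a $(1+\varepsilon)$-approximation of the full loss (Theorem 1). The dependence on $\kappa$ is additive, so $\kappa$ can be almost $n\sqrt d$ before it affects the cost.
2. For $d\ge2$, every adaptive algorithm needs $\Omega(\min\{n^2,(nd+\kappa\sqrt d/\log n)/\varepsilon\})$ queries, even on undirected graphs that satisfy the assumption of [1] (Theorem 2).

The algorithm never estimates all of $AX$. It scans a random sequence of nodes and probes a few entries of each row to decide whether that row is worth reading. Later nodes in the sequence must have larger leverage to be selected, so they can be dismissed with fewer probes. A first stage uses this procedure to build a preconditioner, and a second stage uses it to solve the regression problem.

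**Notation:** We assume that $n\ge4$, $d<n$, and $X$ has full column rank; redundant columns can be deleted without queries. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the semidefinite order, and $\|\mathbf v\|_H^2:=\mathbf v^\top H\mathbf v$. We write $\mathbf 1$ for an all-ones vector and $\mathbf e_1$ for the first basis vector. The function $\log$ has base 2. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. Time counts arithmetic operations, with $O(d^3)$ charged for factoring a $d\times d$ matrix.

**Related Work:** Appendix A discusses earlier results and the sources of the techniques we use.

## 2 Motivation: Conditioning and the Limits of Column Sampling

We first explain why a parameter such as $\kappa$ must appear.

**Definition 1.** An input is *dense* if $A\in[0,1]^{n\times n}$ is symmetric, $X\in[0,1]^{n\times d}$, and every entry of $AX$ is at least $n/8$.

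Dense inputs satisfy Assumption 2 of [1], which is the hypothesis of their main theorem.

**Proposition 1.** Let $\rho\ge1$. Suppose an algorithm achieves $\mathcal L_0(\tilde{\mathbf w})\le\rho\min\mathcal L_0$ with probability $2/3$ on all dense inputs with $d=2$. Then it makes $\Omega(n^2)$ queries.

The proof is in Appendix E. A bound on the sampled residual does not by itself control $\mathcal L_0$, since any $d$ independent rows can be fitted exactly. A bound on $\mathcal L_0$ would follow from Lemmas 1 and 2 of [1], so Proposition 1 shows that their Lemma 2 needs a further hypothesis. Its proof passes from relative approximation of the entries of $AX$ to relative approximation of signed combinations of those entries, and this step fails under cancellation.

The parameter $\kappa$ measures that cancellation. Take $\gamma=0$. The uniform estimator of [1] keeps each column with probability $p$ and satisfies
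$$\mathbb E\|(\widehat{AX}-AX)\mathbf w\|^2=(p^{-1}-1)\sum_j\|A_{:j}\|^2\,[X\mathbf w]_j^2 .$$
Suppose all columns have squared norm $\Omega(n)$ and $p\le1/2$. Making this error at most $\varepsilon^2\|AX\mathbf w\|^2$ for all $\mathbf w$ requires $pn=\Omega(\kappa/\varepsilon^2)$ columns. In this sense, the budget of [1] corresponds to $\kappa=O(\log n)$. At $\kappa\approx n$, the estimator needs a constant fraction of all columns.

Reaching $\kappa\approx n$ is useful because this range includes dense Erdős–Rényi graphs and stochastic block models with arbitrary features.

**Proposition 2.** Fix $\rho>0$ and $X$. Let $A\in[0,1]^{n\times n}$ be symmetric, with independent entries on and above the diagonal, and let $\operatorname{Var}(a_{ij})\ge\rho$ for $i\ne j$. There is $c_\rho>0$, depending only on $\rho$, such that if $d\le c_\rho n$, then $\kappa\le16n/\rho$ with probability at least $1-e^{-c_\rho n}$.

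The proof is in Appendix H.

## 3 Efficient Training of a Linear GCN via Row Screening

Let $U\in\mathbb R^{n\times d}$ be an orthonormal basis of the column space of $X$, with rows $\mathbf u_j^\top$. Let $B:=AU$, with rows $\mathbf b_i^\top$. Then $\|\mathbf b_i\|^2\le n$, and reading row $i$ of $A$ reveals $\mathbf b_i$. The substitution $X\mathbf w=U\mathbf v$ turns (1) into
$$f(\mathbf v):=\|\mathbf y-B\mathbf v\|^2+\gamma\|\mathbf v\|^2=f(\mathbf v^*)+\|\mathbf v-\mathbf v^*\|_G^2,\qquad G:=B^\top B+\gamma I,$$
where $\mathbf v^*$ is a minimizer. Thus $\kappa=n^2/\lambda_{\min}(G)$. When $\gamma=0$ we always have $\kappa\ge d$, because $\operatorname{tr}G\le n^2$.

For $H\succ0$, define
$$q_i(H):=1+n\,\mathbf b_i^\top H^{-1}\mathbf b_i,\qquad \kappa_H:=n^2/\lambda_{\min}(H).$$
The score $q_i(H)$ lies in $[1,1+\kappa_H]$. Given $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$, set
$$m:=\varepsilon^{-1}\log(1/\delta)+\log(d\log n),\qquad s_0:=C_0m,\qquad s_1:=C_0/\varepsilon,$$
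where $C_0$ is a sufficiently large constant. A *random sequence* is a sequence $\mathcal I=(i_1,i_2,\dots)$ of independent uniform nodes.

The training algorithm runs Algorithm 2 and then Algorithm 3 below. Rows that have been read are stored and are never read again. The *fallback* is to read all of $A$ and solve (1) exactly. It is used at the outset if $m\ge n$, and otherwise as soon as the total number of queries reaches $n^2$.

Both stages call the following procedure.

---
**Algorithm 1** SCREEN$(H,s,\mathcal I)$

For $k=1,\dots,\lfloor s(1+\kappa_H)\rfloor$, put $i=i_k$, $\tau=k/s$ and $\ell=\lceil200\kappa_H\sqrt d/\tau\rceil$, and do the following.

1. A *probe* draws a uniform $j\in[n]$ and returns $n^{3/2}a_{ij}H^{-1/2}\mathbf u_j$. Compute $1+\langle\bar{\boldsymbol\zeta},\bar{\boldsymbol\zeta}'\rangle$, where $\bar{\boldsymbol\zeta}$ and $\bar{\boldsymbol\zeta}'$ are each the average of $\ell$ fresh probes.
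2. Let $\hat q$ be the median of $\lceil C_0\log(n/\delta)\rceil$ independent repetitions of step 1.
3. If $\hat q\ge3\tau/4$, read row $i$ and compute $q_i(H)$ exactly. If also $k\le s\,q_i(H)$, output $(k,\mathbf b_i)$.

---

Call an estimate *accurate* if $|\hat q-q_i(H)|\le\frac14\max\{q_i(H),\tau\}$. The next lemma is proved in Appendix B.

**Lemma 1.** Let $s\ge1$ and $s(1+\kappa_H)\le n^{O(1)}$. Algorithm 1 makes
$$O\big(s(1+\kappa_H\sqrt d\log n)\log(n/\delta)\big)$$
probes. Each estimate, conditional on the past, is accurate with probability at least $1-\delta/(10n^2)$. If all estimates are accurate, the output consists of exactly the positions with $k\le s\,q_{i_k}(H)$, and rows are read only at positions with $k\le2s\,q_{i_k}(H)$.

### 3.1 First Stage: A Preconditioner from One Random Sequence

Let $\lambda_t:=n^22^{-t}$ and $G_t:=G+\lambda_tI$. We approximate $G_0,G_1,\dots$ in turn, using each approximation to select rows for the next.

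Fresh samples at every level would multiply the number of rows read by the number of levels. We therefore use the same sequence throughout. The sampling rule then depends on the sample to which it is applied. To control this dependence, we give position $k$ a weight proportional to $1/k$ within a long window. Moving the endpoints of the window by constant factors changes only a small fraction of its total weight.

---
**Algorithm 2** PRECONDITION

1. Draw one random sequence $\mathcal I$. Set $R=e^{12}$ and $H_0=(\gamma+n^2)I$.
2. For $t=0,1,\dots$:
   - (a) If $\lambda_{\min}(H_t)\ge4\lambda_t$, return $H=H_t$.
   - (b) If $t=t_{\max}:=\lceil2\log n\rceil$, use the fallback.
   - (c) Call SCREEN$(H_t,Rs_0,\mathcal I)$ and use its output to form
$$H_{t+1}=(\gamma+\lambda_{t+1})I+\frac n{12}\sum_{k:\ s_0q_{i_k}(H_t)<k\le Rs_0q_{i_k}(H_t)}\frac{\mathbf b_{i_k}\mathbf b_{i_k}^\top}{k}. \tag{3}$$

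---

**Lemma 2.** Outside an event of probability $\delta/5$, the following holds whenever all estimates are accurate. Algorithm 2 reads $O(md)$ rows and makes $O(m\kappa\sqrt d\log n\log(n/\delta))$ probes. It uses the fallback in step (b) only if $\kappa>n^2/7$. Any matrix it returns satisfies
$$\tfrac12G\preceq H\preceq4G. \tag{4}$$

The proof is in Appendix C.

### 3.2 Second Stage: Sampled Gradients and Approximate Regression

To *draw a sample at rate $s$*, call SCREEN$(H,s,\mathcal I)$ with a fresh sequence. Give each output position the weight $\omega_k:=n/\lfloor s\,q_{i_k}(H)\rfloor$, and give all other positions weight zero. The sample defines
$$\mathbf g(\mathbf v):=\sum_k\omega_k\mathbf b_{i_k}(y_{i_k}-\mathbf b_{i_k}^\top\mathbf v)-\gamma\mathbf v .$$

---
**Algorithm 3** SOLVE$(H)$

1. Draw a sample at rate $s_0$. Set $\hat G=\gamma I+\sum_k\omega_k\mathbf b_{i_k}\mathbf b_{i_k}^\top$ and $\mathbf v_0=\hat G^{\dagger}\mathbf g(\mathbf 0)$.
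2. Let $J=\lceil\log(20/\delta)\rceil$. For $j=0,\dots,J-1$, draw a new sample at rate $s_1$ and use it to set $\mathbf v_{j+1}=\mathbf v_j+\hat G^{\dagger}\mathbf g(\mathbf v_j)$.
3. Among $\mathbf v_0,\dots,\mathbf v_{J-1}$, choose a point $\tilde{\mathbf v}$ that minimizes the radius of a closed $\|\cdot\|_H$-ball centered there and containing more than half of these iterates.
4. Return $\tilde{\mathbf w}=X^\dagger U\tilde{\mathbf v}$.

---

**Lemma 3.** Suppose (4) holds. Outside an event of probability $3\delta/10$, the following holds whenever all estimates are accurate. Algorithm 3 reads $O(md)$ rows, and its output satisfies $f(\tilde{\mathbf v})\le(1+\varepsilon)f(\mathbf v^*)$.

The proof is in Appendix D. Together, the three lemmas give our main upper bound.

**Theorem 1.** Let $A\in[-1,1]^{n\times n}$, $X$, $\mathbf y$ and $\gamma\ge0$ be arbitrary. Define
$$Q:=\min\Big\{n^2,\ \Big(\frac{\log(1/\delta)}\varepsilon+\log(d\log n)\Big)\Big(nd+\kappa\sqrt d\,\log n\log\frac n\delta\Big)\Big\}.$$
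With probability at least $1-\delta$, the training algorithm makes $O(Q)$ queries, takes $O(dQ+nd^2\log n)$ time, and returns $\tilde{\mathbf w}$ with
$$\mathcal L_\gamma(\tilde{\mathbf w})\le(1+\varepsilon)\min_{\mathbf w}\mathcal L_\gamma(\mathbf w).$$
The algorithm is not given $\kappa$.

*Proof.* At most $n^2$ estimates are computed, so all are accurate with probability at least $1-\delta/10$. Lemmas 2 and 3 give the approximation guarantee, and the fallback is exact.

**Sample complexity.** The two stages read $O(md)$ rows, at $n$ queries each. In the second stage the rates sum to $O(m)$, and $\kappa_H\le2\kappa$ by (4). Also $\log(n/\delta)=O(n)$ when $m<n$. By Lemmas 1 and 2, the number of queries before any fallback is therefore
$$O\big(m(nd+\kappa\sqrt d\log n\log(n/\delta))\big),$$
and it is at most $n^2$. Each of the three reasons for using the fallback implies that the displayed bound is $\Omega(n^2)$. The total is thus $O(Q)$.

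**Run-time.** Computing $U$ takes $O(nd^2)$ time. There are $O(\log n)$ matrices $H_t$. For each, $O(nd^2)$ time suffices to compute all vectors $H_t^{-1/2}\mathbf u_j$, the scores of the stored rows, and the next Gram matrix, after combining the weights of repeated rows. Each query needs $O(d)$ further work. The updates and the final selection take $O(Jd^2+J^2d)=O(dQ)$ additional time. ∎

**Corollary 1.** Each of the following holds with probability $1-n^{-\Omega(1)}$.

1. If $\gamma=0$ and $\kappa\le n\sqrt d/\log^2n$, then $O(nd\varepsilon^{-1}\log n)$ queries and $O(nd^2\varepsilon^{-1}\log n)$ time suffice for a $(1+\varepsilon)$-approximation of $\mathcal L_0$.
2. For every bounded $A$, the same resources suffice for
$$\|\mathbf y-AX\tilde{\mathbf w}\|^2\le(1+\varepsilon)\min_{\mathbf w}\Big(\|\mathbf y-AX\mathbf w\|^2+\frac{n\log^2n}{\sqrt d}\|X\mathbf w\|^2\Big).$$
3. For the random graphs of Proposition 2 and arbitrary labels, $\tilde O(nd/\varepsilon)$ queries suffice for a $(1+\varepsilon)$-approximation of $\mathcal L_0$.

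*Proof.* Apply Theorem 1 with $\delta=1/n$. In part 2, take $\gamma=n\log^2n/\sqrt d$ and use $\kappa\le n^2/\gamma$. In part 3, use Proposition 2. ∎

For scale in part 2, note that $\|AX\mathbf w\|^2$ can be as large as $n^2\|X\mathbf w\|^2$.

## 4 Optimality via Adaptive Query Lower Bounds

Throughout this section $\gamma=0$.

**Theorem 2.** There are constants $c,C,\varepsilon_0>0$ such that the following holds for $d\ge2$, $n\ge Cd$, $\kappa_0\ge Cd$ and $\varepsilon\le\varepsilon_0$. Suppose a randomized adaptive algorithm achieves $\mathcal L_0(\tilde{\mathbf w})\le(1+\varepsilon)\min\mathcal L_0$ with probability $2/3$ on every dense input with $\kappa\le\kappa_0$. Then its worst-case number of queries is at least
$$c\min\Big\{n^2,\ \frac1\varepsilon\Big(nd+\frac{\kappa_0\sqrt d}{\log n}\Big)\Big\}.$$

Since $\kappa\ge d$ always, this covers the whole range of $\kappa$ up to a constant. If $\kappa_0\le n\sqrt d/\log^2n$ and $\varepsilon\le1/\log(d\log n)$, Theorems 1 and 2 match up to a constant factor: the complexity is $\Theta(\min\{n^2,nd/\varepsilon\})$.

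We first remove the symmetry and sign constraints. A *signed instance* consists of a queried matrix $S\in[-1,1]^{K\times N}$, a known matrix $Z\in[-1,1]^{N\times r}$ of full column rank, and known labels $\mathbf y'$. Its loss is $\|\mathbf y'-SZ\mathbf v\|^2$, and its condition parameter is $\kappa':=KN/\sigma(S,Z)^2$.

**Lemma 4.** A signed instance with $K,N\le n/4$ can be converted to a dense input with $n$ nodes, $d=r+1$ and $\kappa\le64\kappa'$. The new features and labels do not depend on $S$, and each query to $A$ needs at most one query to $S$. A $\rho$-approximate solution of the dense input gives a $\rho$-approximate solution of the signed instance.

The two terms of Theorem 2 come from different families. In the first, each residual is a sum of independent contributions from a long part of its row.

**Lemma 5.** Let $n\ge16r$ and $\varepsilon\le\varepsilon_0$. There is a family of signed instances with $r$ features, at most $n/4$ rows and columns, and $\kappa'\le5r$, on which $(1+\varepsilon)$-approximation with probability $2/3$ needs $\Omega(\min\{n^2,nr/\varepsilon\})$ queries.

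In the second family, only about $r/\varepsilon$ rows affect the loss. Each is hard to recognize until a constant fraction of it has been read.

**Lemma 6.** Let $\varepsilon\le\varepsilon_0$ and $N\ge r/\varepsilon$. There is a family of $(N+r)\times N$ signed instances with $r$ features and $\kappa'\le C_1\varepsilon N^2\log N/\sqrt r$, on which $(1+\varepsilon)$-approximation with probability $2/3$ needs $\Omega(N^2)$ queries. Here $C_1$ is an absolute constant.

These lemmas are proved in Appendices E, F and G.

*Proof of Theorem 2.* Put $r=d-1$. Lemmas 4 and 5 give the bound $\Omega(\min\{n^2,nd/\varepsilon\})$. Now let
$$N=\Big\lfloor\min\Big\{\frac n8,\ \Big(\frac{\kappa_0\sqrt r}{64C_1\varepsilon\log n}\Big)^{1/2}\Big\}\Big\rfloor .$$
If $N\ge r/\varepsilon$, Lemmas 4 and 6 give the bound $\Omega((N+1)^2)$. Otherwise $(N+1)^2\le\min\{n^2,2nd/\varepsilon\}$, so the first bound is already $\Omega((N+1)^2)$. In both cases, $\Omega(\min\{n^2,\kappa_0\sqrt d/(\varepsilon\log n)\})$ queries are needed. Taking the larger of the two bounds proves the theorem. ∎

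## 5 Concluding Remarks

The query complexity of training a linear GCN has two parts. Reading enough rows to fit the model costs about $nd/\varepsilon$, and locating those rows costs about $\kappa\sqrt d/\varepsilon$. Adaptive screening attains the sum of these costs on every bounded graph. No algorithm improves on it by more than logarithmic factors in the worst case.

## 6 Discussion and Future Work

At constant success probability, our bounds differ by at most $O(\log^4n)$, and the exact logarithms for large $\kappa$ remain open. The hard instances in Theorem 2 use real edge weights, as the model of [1] allows. We have not proved that theorem for unweighted graphs. Our results are theoretical, and the constants have not been optimized. Extensions to several rounds of message passing and to nonlinear activations are also open.

## A Related Work

**Row sampling for regression:** For a known design matrix, $O(d\log d+d/\varepsilon)$ rows sampled by leverage suffice, by the analysis of [3, 4]. Our second stage uses the same variance calculation. Chen and Price [5] showed that the label complexity of active regression is $\Theta(d/\varepsilon)$, and Lemma 5 is an entry-query counterpart of their lower bound. Applying these upper bounds directly to (1) requires knowing $AX$. Preconditioned gradient steps with leverage sampling appear in [10]. Our final selection rule is the metric median of Nemirovski and Yudin; see [11].

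**Iterative estimation of leverage scores:** Iterative refinement of scores was developed in [6, 7], and a chain of halving ridge parameters is used in [8]. The closest algorithm to our first stage is BLESS [9], which follows such a chain and scores only a uniform pool of candidates at each level. In our model, scoring one candidate exactly costs $n$ queries. We replace that step by a test, and use the windowed estimator (3) to share one sample among all levels.

**Testing at several precisions:** Testing many candidates coarsely and a few precisely is Levin's work investment strategy; see [12]. Precision sampling [13] is closely related. Estimating the squared norm of a mean through inner products of independent samples is standard in high-dimensional testing [14], and is the source of our factor $\sqrt d$.

**Sampling graphs and bounded matrices:** GraphSAGE [15] and FastGCN [16] sample neighbors or nodes to reduce the cost of aggregation. HERTA [17] gives run-time guarantees for unfolded GNNs with access to the whole graph. Sublinear spectral algorithms for general bounded matrices give additive errors; see [18] and its references. For example, $\tilde O(n/\alpha^2)$ sampled entries approximate $A$ within $\alpha n$ in operator norm. Making this error smaller than $\sigma(A,X)$ leads to a bound of order $n\kappa$, whereas $n$ and $\kappa$ enter Theorem 1 in separate terms.

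## B Proof of Lemma 1

Fix $i$, and write $q=q_i(H)$ and $\bar q=\max\{q,\tau\}$. A probe has mean $\boldsymbol\mu=\sqrt n\,H^{-1/2}\mathbf b_i$, so $\|\boldsymbol\mu\|^2=q-1$. Its covariance satisfies
$$\Sigma\preceq n^2\sum_ja_{ij}^2H^{-1/2}\mathbf u_j\mathbf u_j^\top H^{-1/2}\preceq n^2H^{-1}\preceq\kappa_HI .$$
The statistic in step 1 therefore has mean $q$ and variance
$$\frac{2\boldsymbol\mu^\top\Sigma\boldsymbol\mu}{\ell}+\frac{\operatorname{tr}(\Sigma^2)}{\ell^2}\le\frac{2\kappa_Hq}{\ell}+\frac{d\kappa_H^2}{\ell^2}\le\frac{q\tau}{100}+\frac{\tau^2}{40000}\le\frac{\bar q^2}{64}.$$
By Chebyshev's inequality, it lies within $\bar q/4$ of $q$ with probability at least $3/4$. Hoeffding's inequality gives the claimed probability for the median.

Suppose the estimate is accurate. If $q\ge\tau$, then $\hat q\ge3\tau/4$. If $q<\tau/2$, then $\hat q<3\tau/4$. Moreover, no position beyond $s(1+\kappa_H)$ can satisfy $k\le s\,q_{i_k}(H)$. This proves the claims about the output and the rows read.

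Finally, the sum of $\ell$ over all positions is at most
$$\sum_{k\le s(1+\kappa_H)}\Big(1+\frac{200s\kappa_H\sqrt d}k\Big)=O\big(s(1+\kappa_H\sqrt d\log n)\big).$$
Multiplying by $O(\log(n/\delta))$ bounds the number of probes. ∎

Every call made by our algorithm has $s=O(n)$ and $\kappa_H\le2^{t_{\max}}\le2n^2$, so the lemma applies.

## C Proof of Lemma 2

We use two concentration facts. First, let $Y_k\succeq0$ be independent $d\times d$ matrices with $\|Y_k\|\le\rho$ and $\|\sum_k\mathbb EY_k\|\le2$. The matrix Bernstein inequality [19, Theorem 6.1.1] gives
$$\Pr\Big(\Big\|\sum_k(Y_k-\mathbb EY_k)\Big\|\ge\alpha\Big)\le2d\,e^{-\alpha^2/(5\rho)}\qquad(0<\alpha\le1). \tag{5}$$
Second, for fixed $H\succ0$ and $s$, the number of positions with $k\le s\,q_{i_k}(H)$ is a sum of independent indicators. Its mean is
$$\frac1n\sum_i\lfloor s\,q_i(H)\rfloor\le s\big(1+\operatorname{tr}(H^{-1}B^\top B)\big). \tag{6}$$
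A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

**Deterministic windows.** Fix $1\le t\le t_{\max}$ and put $q_i=q_i(G_t)$. Define
$$W_i^-=(2s_0q_i,\ Rs_0q_i/4],\qquad W_i^+=(s_0q_i/4,\ 2Rs_0q_i],$$
$$H_t^\pm=(\gamma+\lambda_t)I+\frac n{12}\sum_{k:\ k\in W_{i_k}^\pm}\frac{\mathbf b_{i_k}\mathbf b_{i_k}^\top}k .$$
The windows $W_i^\pm$ do not depend on $\mathcal I$, so the summands are independent over $k$.

For $1\le x\le z$, we have $|\sum_{x<k\le z}1/k-\ln(z/x)|\le1/x$. Since $\ln R=12$ and $s_0\ge5$, the sum of $1/k$ over either window lies in $[9,15]$. Hence
$$\tfrac34G_t\preceq\mathbb EH_t^\pm\preceq\tfrac54G_t .$$
After conjugation by $G_t^{-1/2}$, every nonzero summand has norm at most $q_{i_k}/(12k)\le1/(3s_0)$. Apply (5) with $\alpha=1/4$, and take a union bound over $t$ and both signs. Except with probability $\delta/10$,
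$$H_t^-\succeq\tfrac12G_t\quad\text{and}\quad H_t^+\preceq2G_t\qquad\text{for all }1\le t\le t_{\max}. \tag{7}$$

**Induction.** Assume (7) and that all estimates are accurate. We claim that every computed matrix satisfies
$$\tfrac12G_t\preceq H_t\preceq2G_t. \tag{8}$$
This holds for $t=0$ because $B^\top B\preceq n^2I$. Suppose it holds for $t-1$. Since $G_t\preceq G_{t-1}\preceq2G_t$, we get
$$q_i(G_t)/4\le q_i(H_{t-1})\le2q_i(G_t)\qquad\text{for all }i.$$
The window used in (3) to form $H_t$ thus contains $W_i^-$ and is contained in $W_i^+$. All summands are positive semidefinite, so $H_t^-\preceq H_t\preceq H_t^+$, and (8) follows. This step is deterministic, so the dependence of $H_{t-1}$ on $\mathcal I$ does not matter.

**Stopping.** Let $\nu=\lambda_{\min}(G)$. If the test in step (a) succeeds, then (8) gives $2(\nu+\lambda_t)\ge4\lambda_t$. Hence $G\preceq G_t\preceq2G$, which proves (4).

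If the test fails, then $(\nu+\lambda_t)/2<4\lambda_t$, which means $2^t<7\kappa$. For $t=t_{\max}$, this gives $\kappa>n^2/7$.

**Cost.** SCREEN is called only at levels with $2^t<7\kappa$, and $\kappa_{H_t}\le2^t$. The probe bounds of Lemma 1 are therefore dominated by a geometric series with the claimed sum.

Next, $H_t\succeq G_{t_{\max}}/2$ at every level. Every row read at any level thus occurs at a position with
$$k\le4Rs_0\,q_{i_k}(G_{t_{\max}}).$$
By (6), there are at most $8Rs_0(1+d)=O(md)$ such positions, except with probability $\delta/10$. ∎

## D Proof of Lemma 3

Condition on $H$. We analyze the process in which every call to SCREEN outputs exactly the intended positions. When all estimates are accurate, the algorithm agrees with this process unless the exact fallback interrupts it.

The rates sum to $\Theta(C_0m)$, and $\operatorname{tr}(H^{-1}B^\top B)\le2d$. Lemma 1 and (6), applied to the independent sequences together, show that $O(md)$ rows are read except with probability $\delta/10$.

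**One sample.** Let $\ell_i=\mathbf b_i^\top G^{-1}\mathbf b_i$ and $T_i=\lfloor s\,q_i(H)\rfloor$. By (4), $T_i\ge sn\ell_i/8$. Node $i$ is output $T_i/n$ times in expectation, each time with weight $n/T_i$. For fixed $\mathbf v$, it follows that $\mathbb E\mathbf g(\mathbf v)=G(\mathbf v^*-\mathbf v)$. Independence over positions gives
$$\mathbb E\|\mathbf g(\mathbf v)-\mathbb E\mathbf g(\mathbf v)\|_{G^{-1}}^2\le\sum_i\frac{n\ell_i}{T_i}(y_i-\mathbf b_i^\top\mathbf v)^2\le\frac8sf(\mathbf v). \tag{9}$$

Similarly, $\mathbb E\hat G=G$. After conjugation by $G^{-1/2}$, each random summand of $\hat G$ has norm at most $8/s_0$. By (5), the event
$$\mathcal E=\{0.99\,G\preceq\hat G\preceq1.01\,G\}$$
has probability at least $1-\delta/10$. On $\mathcal E$, the matrix $D=G^{1/2}\hat G^{-1}G^{1/2}$ satisfies $\|I-D\|\le0.02$ and $\|D\|^2\le9/8$.

**The iterates.** Put $\Delta_j=\|\mathbf v_j-\mathbf v^*\|_G^2$ and $\eta=9f(\mathbf v^*)/s_1$. On $\mathcal E$ we have $\mathbf v_0-\mathbf v^*=\hat G^{-1}\mathbf g(\mathbf v^*)$, with $\mathbf g$ taken from the first sample. Since $s_0\ge s_1$, inequality (9) gives $\mathbb E[\Delta_0\mathbb 1_{\mathcal E}]\le\eta$. The later iterates satisfy
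$$G^{1/2}(\mathbf v_{j+1}-\mathbf v^*)=(I-D)G^{1/2}(\mathbf v_j-\mathbf v^*)+DG^{-1/2}\big(\mathbf g(\mathbf v_j)-\mathbb E_j\mathbf g(\mathbf v_j)\big),$$
where $\mathbb E_j$ conditions on the history through $\mathbf v_j$. Hence, on $\mathcal E$,
$$\mathbb E_j\Delta_{j+1}\le0.0004\,\Delta_j+\frac9{s_1}\big(f(\mathbf v^*)+\Delta_j\big)\le\frac{\Delta_j}{200}+\eta .$$
If $\eta=0$, all iterates equal $\mathbf v^*$ almost surely on $\mathcal E$, and we are done.

Otherwise put $V_j=1+\Delta_j/\eta$, and call $j$ *bad* if $V_j>200$. We have $\mathbb E_jV_{j+1}\le2+V_j/200$. This is always at most $3V_j$, and it is at most $3V_j/200$ when $j$ is bad. Let $\beta_j$ count the bad indices smaller than $j$. Then
$$\mathbb 1_{\mathcal E}\,V_j\,3^{-j}\,200^{\beta_j}$$
is a nonnegative supermartingale with initial mean at most 2. Since $V_J\ge1$, Markov's inequality gives
$$\Pr(\mathcal E\text{ and }\beta_J\ge J/2)\le2\big(3/\sqrt{200}\big)^J\le\delta/10 .$$

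**Selection.** Outside these failure events, more than half of the iterates lie within $\|\cdot\|_H$-distance $\rho=\sqrt{800\eta}$ of $\mathbf v^*$, by (4). The ball chosen in step 3 then has radius at most $2\rho$, and it contains one of those iterates. Thus $\|\tilde{\mathbf v}-\mathbf v^*\|_H\le3\rho$. Using (4) again,
$$f(\tilde{\mathbf v})-f(\mathbf v^*)\le18\rho^2=14400\,\eta\le\varepsilon f(\mathbf v^*)$$
for sufficiently large $C_0$. ∎

## E Proofs of Lemma 4 and Proposition 1

*Proof of Lemma 4.* Put $k_1=\lfloor n/(4K)\rfloor$ and $k_2=\lfloor n/(4N)\rfloor$. Choose $P_1\in\{0,\pm1\}^{n\times K}$ and $P_2\in\{0,\pm1\}^{n\times N}$ so that all $K+N$ columns have disjoint supports, and each column of $P_j$ has $k_j$ entries of each sign. This uses at most $n$ coordinates. We have $P_j^\top P_j=2k_jI$, $P_1^\top P_2=0$ and $P_j^\top\mathbf 1=0$. Define
$$A=\tfrac12\big(\mathbf 1\mathbf 1^\top+P_1SP_2^\top+P_2S^\top P_1^\top\big),\qquad X=\Big[\,\mathbf 1\ \Big|\ \tfrac12(\mathbf 1\mathbf 1_r^\top+P_2Z)\Big],\qquad\mathbf y=k_2P_1\mathbf y' .$$
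The matrix $A$ is symmetric, and both $A$ and $X$ have entries in $[0,1]$. Each entry of $A$ depends on at most one entry of $S$.

We compute $A\mathbf 1=(n/2)\mathbf 1$ and $AP_2Z=k_2P_1SZ$. The entries of the latter matrix have magnitude at most $k_2N\le n/4$. So all entries of $AX$ are at least $n/8$, and the input is dense.

The identity $X\mathbf w=\alpha\mathbf 1+P_2Z\mathbf v$ defines a linear bijection $\mathbf w\leftrightarrow(\alpha,\mathbf v)$. By orthogonality,
$$\mathcal L_0(\mathbf w)=\alpha^2n^3/4+2k_1k_2^2\,\|\mathbf y'-SZ\mathbf v\|^2 .$$
This proves the claim about approximate solutions. The same decomposition gives
$$\sigma(A,X)^2=\min\{n^2/4,\ k_1k_2\,\sigma(S,Z)^2\}.$$
Since $k_1k_2\ge n^2/(64KN)$ and $\kappa'\ge1$, we get $\kappa\le64\kappa'$. ∎

*Proof of Proposition 1.* Take $K=N=\lfloor n/4\rfloor$, $Z=\mathbf 1$, $\mathbf y'=\mathbf e_1$ and $0<t<\rho^{-1/2}$. Let $S^0$ be zero except for $S^0_{11}=t$. Its optimal loss is zero, so the only acceptable answer is $v=1/t$.

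Obtain $S^1$ from $S^0$ by setting a uniformly random entry outside the first row to 1. On $S^1$, the answer $1/t$ has loss $t^{-2}>\rho$, while $v=0$ has loss 1. So $1/t$ is not acceptable.

The probabilities of returning $1/t$ on the two inputs must differ by at least $1/3$. With the same random coins, the two executions coincide unless the execution on $S^0$ queries the changed entry. For an algorithm making $Q$ queries, this has probability at most $Q/(N(N-1))$. Hence $Q=\Omega(n^2)$, and Lemma 4 transfers the bound to dense inputs. ∎

## F Proof of Lemma 5

Here and in Appendix G, we bound the success probability of a deterministic algorithm on a random input. Averaging over the coins extends the bound to randomized algorithms. The *transcript* is the list of queries and answers. Each query is determined by earlier answers, so conditioning on a transcript is the same as conditioning on the observed values at the corresponding fixed positions.

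We use the Carbery–Wright inequality [20, Theorem 8] in the following form. If $\Phi\ge0$ is a polynomial of degree at most four in a log-concave random vector, and $\mathbb E\Phi>0$, then
$$\Pr(\Phi\le\alpha\,\mathbb E\Phi)\le C\alpha^{1/4}\qquad(\alpha>0). \tag{10}$$

**The instance.** For a small constant $c_1$, put
$$h=\min\{\lfloor c_1/\varepsilon\rfloor,\lfloor n/(4r)\rfloor\},\qquad\ell=\lfloor n/(8r)\rfloor,\qquad K=rh,\qquad N=r\ell .$$
We take $\varepsilon_0\le c_1$. Then $KN=\Omega(\min\{n^2,nr/\varepsilon\})$.

Choose $D\in[-1,1]^{r\times r}$ with $D^\top D=(r/2)I$; a rescaled discrete cosine transform has these properties. Let $\Gamma\in\mathbb R^{K\times N}$ have independent entries uniform on $[-1,1]$. For a small $\eta>0$, define a $K\times2N$ instance by
$$S=\big[D\otimes\mathbf 1_h\mathbf 1_\ell^\top\ \big|\ \Gamma\big],\qquad Z=\begin{bmatrix}I_r\otimes\mathbf 1_\ell\\ \eta\mathbf 1_N\mathbf e_1^\top\end{bmatrix},\qquad\mathbf y'=B_0\mathbf e_1,$$
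where $B_0=\ell\,(D\otimes\mathbf 1_h)$. With $\mathbf z=\Gamma\mathbf 1$, we have $SZ=B_0+\eta\mathbf z\mathbf e_1^\top$.

At $\eta=0$, we have $\sigma(S,Z)^2=\ell K/2$ and $\kappa'=4r$. By continuity and compactness, $\kappa'\le5r$ for all $\Gamma$ once $\eta$ is small enough.

**What a successful output must estimate.** Let $\Pi$ be the orthogonal projector onto the column space of $B_0$. All its diagonal entries equal $1/h$. For an output $\mathbf v$, put $\mathbf t=B_0(\mathbf e_1-\mathbf v)/\eta$. The loss of $\mathbf v$ is $\eta^2\|\mathbf t-v_1\mathbf z\|^2$.

In this paragraph, constants in $O(\cdot)$ may depend on the dimensions, but not on $\Gamma$ or $\eta$. A successful $\mathbf v$ has at most twice the loss of $\mathbf e_1$, which is $O(\eta^2)$. The least singular value of $SZ$ is bounded away from zero, so $\mathbf v=\mathbf e_1+O(\eta)$ and $\mathbf t=O(1)$. The loss of $\mathbf v$ divided by $\eta^2$ is therefore
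$$\|\mathbf t-\Pi\mathbf z\|^2+\|(I-\Pi)\mathbf z\|^2+O(\eta).$$
Choosing $\mathbf t=\Pi\mathbf z$ shows that the optimal loss divided by $\eta^2$ is at most $\|(I-\Pi)\mathbf z\|^2+O(\eta)$. For sufficiently small $\eta$, success thus implies
$$\|\mathbf t-\Pi\mathbf z\|^2\le\varepsilon\|\mathbf z\|^2+\varepsilon KN. \tag{11}$$

**The estimate is inaccurate.** Since $\mathbb E\|\mathbf z\|^2=KN/3$, with probability at least $0.9$ the right side of (11) is at most $5\varepsilon KN\le5c_1rN$.

Suppose the algorithm makes at most $KN/2$ queries, and condition on its transcript. Then $\mathbf t$ is fixed, and at least $KN/2$ entries of $\Gamma$ remain independent and uniform. Each contributes $1/(3h)$ to the total variance of $\Pi\mathbf z$. The left side of (11) therefore has conditional mean at least $rN/6$. For small $c_1$, inequality (10) shows that it is at most $5c_1rN$ with probability at most $0.1$. The success probability is at most $0.2$. ∎

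## G Proof of Lemma 6

We use the following bound [21, Theorem II.13]. For a standard Gaussian $k\times r$ matrix, the largest singular value exceeds $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$. If $k\ge r$, the smallest is below $\sqrt k-\sqrt r-t$ with probability at most $e^{-t^2/2}$.

Small constants are chosen in the order $\beta,\alpha,c_2,\varepsilon_0$.

**Step 1: Features.** For small $\beta$ and $N\ge r/\beta$, there is $Z\in\mathbb R^{N\times r}$ with orthonormal columns such that
$$\max_{j,k}|Z_{jk}|\le3\sqrt{(\ln N)/N},\qquad\|Z_T\|^2\le\tfrac12\quad\text{whenever }|T|\le\beta N. \tag{12}$$
Here $Z_T$ consists of the rows indexed by $T$.

To see this, take $Z=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $N\times r$ matrix $\Gamma$. Apply the singular value bounds with $t=\sqrt N/8$. Except with probability $(1+(e/\beta)^{\beta N})e^{-N/128}$, all the sets $T$ satisfy
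$$\|Z_T\|\le\frac{\|\Gamma_T\|}{\sigma_{\min}(\Gamma)}\le\frac{2\sqrt\beta+1/8}{7/8-\sqrt\beta}\le\frac1{\sqrt2}.$$
Each column of $Z$ is uniform on the sphere, so $\Pr(|Z_{jk}|>t)\le2e^{-Nt^2/2}$. The entry bound thus fails with probability at most $2N^{-5/2}$. For small $\beta$, the two failure probabilities sum to less than one. Fix a matrix $Z$ satisfying (12).

**Step 2: The instance.** Set
$$h=c_2r/\varepsilon,\qquad p=h/N\le\tfrac12,\qquad\theta=\frac1{2\sqrt r},\qquad a=h\theta .$$
Independently for each $i\in[N]$, make row $i$ *active* with probability $p$. Draw $\boldsymbol\mu_i\sim\mathcal N(0,\theta I_r)$ if the row is active, and set $\boldsymbol\mu_i=0$ otherwise. The row has label zero and entries
$$(I-ZZ^\top)\boldsymbol\xi_i+Z\boldsymbol\mu_i,$$
where the $\boldsymbol\xi_i\sim\mathcal N(0,I_N)$ are independent. Append the $r$ known rows $\sqrt a\,Z^\top$, with labels $\sqrt a\,\mathbf e_1$. The loss is
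$$a\|\mathbf v-\mathbf e_1\|^2+\mathbf v^\top W\mathbf v,\qquad W:=\sum_i\boldsymbol\mu_i\boldsymbol\mu_i^\top . \tag{13}$$

Given the active set, each random entry is a centered Gaussian of variance at most 1. Together with (12) and $a\le N$, this shows that all entries have magnitude at most $3\sqrt{\ln N}$ with probability at least $0.99$. On this event, dividing the matrix and labels by $3\sqrt{\ln N}$ gives a signed instance with
$$\kappa'\le18N^2\ln N/a=O(\varepsilon N^2\log N/\sqrt r).$$

We may let an algorithm halt with an arbitrary output if it sees an entry out of range. It then suffices to show that a deterministic algorithm making at most $\alpha\beta N^2$ queries succeeds on the unconditioned, unscaled distribution with probability at most $0.04$.

**Step 3: Few active rows are opened.** Call one of the $N$ random rows *opened* if more than $k:=\lfloor\beta N\rfloor$ distinct entries of it are queried. At most $\alpha N$ rows are opened. We claim that
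$$\Pr(i\text{ opened}\mid i\text{ active})\le\sqrt{2\Pr(i\text{ opened}\mid i\text{ inactive})}. \tag{14}$$

Fix all other rows. Consider the answers to the first $k$ distinct queries in row $i$, adding dummy queries if the algorithm ends earlier. These answers determine the queried set $T$ and whether the row is opened. Let $\mathbf x$ be the answers indexed by $T$, and put
$$\Sigma_T=I-Z_TZ_T^\top,\qquad\mathbf u=Z_T^\top\Sigma_T^{-1}\mathbf x,\qquad F_T=Z_T^\top\Sigma_T^{-1}Z_T .$$
By (12), $\Sigma_T\succeq I/2$ and $F_T\preceq I$.

Given $\boldsymbol\mu_i=\boldsymbol\mu$, the density of the answers is the $\mathcal N(Z_T\boldsymbol\mu,\Sigma_T)$ density at $\mathbf x$, for the realized set $T$. Its likelihood ratio against $\boldsymbol\mu=0$ is
$$L_{\boldsymbol\mu}=\exp\big(\boldsymbol\mu^\top\mathbf u-\boldsymbol\mu^\top F_T\boldsymbol\mu/2\big).$$
Let $\mathbf z=\mathbf u+(I-F_T)^{1/2}\mathbf z'$, where $\mathbf z'$ is an independent standard Gaussian vector. Writing $\mathbb E_0$ for expectation when the row is inactive, we have
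$$L_{\boldsymbol\mu}=\mathbb E_0\big[e^{\boldsymbol\mu^\top\mathbf z-\|\boldsymbol\mu\|^2/2}\ \big|\ \text{answers}\big].$$
Because $\mathbb E_0L_{\boldsymbol\mu}=1$ for every $\boldsymbol\mu$, the vector $\mathbf z$ has the standard Gaussian moment generating function. It is therefore standard Gaussian under the inactive law.

The likelihood ratio of an active row is $L=\mathbb E_{\boldsymbol\mu}L_{\boldsymbol\mu}$, with $\boldsymbol\mu\sim\mathcal N(0,\theta I)$. Let $\boldsymbol\mu'$ be an independent copy of $\boldsymbol\mu$. Jensen's inequality gives
$$\mathbb E_0L^2\le\mathbb E_0\Big(\mathbb E_{\boldsymbol\mu}e^{\boldsymbol\mu^\top\mathbf z-\|\boldsymbol\mu\|^2/2}\Big)^2=\mathbb E\,e^{\boldsymbol\mu^\top\boldsymbol\mu'}=(1-\theta^2)^{-r/2}\le2 .$$
Cauchy–Schwarz proves (14) conditional on the other rows. Concavity of the square root removes the conditioning.

Let $\pi_i=\Pr(i\text{ opened})$, so that $\sum_i\pi_i\le\alpha N$. Since $p\le1/2$, the right side of (14) is at most $2\sqrt{\pi_i}$. The expected number of opened active rows is thus at most
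$$2p\sum_i\sqrt{\pi_i}\le2h\sqrt\alpha .$$
For small $\alpha$, at most $h/4$ active rows are opened, except with probability $0.01$.

**Step 4: A necessary condition for success.** By decreasing $\varepsilon_0$, we can make $h/r$ exceed any given constant. Except with probability $0.01$, the number of active rows then lies in $[h/2,2h]$. Except with a further probability $0.01$,
$$\|W\|\le\theta\big(\sqrt{2h}+\sqrt r+\sqrt h\big)^2\le12a .$$

For the output $\mathbf v$, put $\boldsymbol\phi=(aI+W)\mathbf v-a\mathbf e_1$. The excess loss in (13) is $\boldsymbol\phi^\top(aI+W)^{-1}\boldsymbol\phi$, and the optimal loss is at most $a$. When $\|W\|\le12a$ and $\varepsilon\le1/52$, success therefore implies
$$\|\boldsymbol\phi\|^2\le13\varepsilon a^2\qquad\text{and}\qquad\|\mathbf v\|\ge\frac{a-\|\boldsymbol\phi\|}{13a}\ge\frac1{26}. \tag{15}$$

**Step 5: The unopened rows prevent success.** Condition on the transcript, the active set, and the vectors $\boldsymbol\mu_i$ of the opened rows. This fixes $\mathbf v$. Suppose that $\|\mathbf v\|\ge1/26$ and that at least $h/4$ active rows are unopened. Both conditions are determined by what we have conditioned on.

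The vectors $\boldsymbol\mu_i$ of the unopened active rows are conditionally independent Gaussians. If $T$ is the set queried in such a row, its covariance is
$$(\theta^{-1}I+F_T)^{-1}\succeq(\theta/2)I .$$
We may therefore write $\boldsymbol\mu_i=\mathbf m_i+\sqrt{\theta/2}\,\mathbf z_i$, with $\mathbf z_i$ standard Gaussian and independent of $\mathbf m_i$.

Given $\mathbf m_i$, the parts of $\boldsymbol\mu_i\boldsymbol\mu_i^\top\mathbf v$ that are linear and quadratic in $\mathbf z_i$ are uncorrelated. Also $\mathbb E\|\mathbf z_i\mathbf z_i^\top\mathbf v-\mathbf v\|^2=(r+1)\|\mathbf v\|^2$. Each unopened active row thus contributes at least $(\theta/2)^2(r+1)\|\mathbf v\|^2$ to the total variance of $\boldsymbol\phi$. The conditional mean of $\|\boldsymbol\phi\|^2$ is consequently at least
$$\frac h4\cdot\frac{\theta^2}4\cdot\frac r{26^2}=\frac{\varepsilon a^2}{10816\,c_2}.$$

The quantity $\|\boldsymbol\phi\|^2$ is a nonnegative polynomial of degree four in a Gaussian vector. By (10), the first inequality in (15) has conditional probability $O(c_2^{1/4})$, which is at most $0.01$ for small $c_2$. Adding the three exceptional events of Steps 3 and 4 bounds the success probability by $0.04$. ∎

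## H Proof of Proposition 2

Since $1\le d\le c_\rho n$, we may assume that $n$ is large in terms of $\rho$. Put $E=A-\mathbb EA$. Let $\Pi$ project onto the orthogonal complement of the column space of $(\mathbb EA)X$. For every $\mathbf x$ in the column space of $X$, we have $\|A\mathbf x\|\ge\|\Pi E\mathbf x\|$.

Fix a unit vector $\mathbf x$ in that space. Independence within each row gives $\mathbb E\|E\mathbf x\|^2\ge\rho(n-1)$. Every entry has variance at most $1/4$, so $\mathbb E(\mathbf z^\top E\mathbf x)^2\le1/2$ for each unit vector $\mathbf z$. Therefore
$$\mathbb E\|\Pi E\mathbf x\|^2\ge\rho(n-1)-d/2\ge0.8\rho n .$$

Talagrand's inequality [22] states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/(4L^2)}$. It applies to $\|\Pi E\mathbf x\|$ with $L=\sqrt2$. The median is then at least $\sqrt{0.8\rho n}-O(1)$. So $\|\Pi E\mathbf x\|\ge\sqrt{\rho n}/2$, except with probability $4e^{-c\rho n}$.

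We also have $\|E\|\le C\sqrt n$, except with probability $4e^{-n}$ [23, Corollary 4.4.8]. Take a $\sqrt\rho/(4C)$-net of the unit sphere of the column space of $X$, with at most $(1+8C/\sqrt\rho)^d$ points. For small $c_\rho$, a union bound shows that with probability at least $1-e^{-c_\rho n}$, the norm bound holds and the lower bound holds at every net point. On this event $\sigma(A,X)\ge\sqrt{\rho n}/4$, which gives $\kappa\le16n/\rho$. ∎
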